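\documentclass[reqno,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\xs}{x^\star}
\newcommand{\e}{\mathrm e}
\newcommand{\ic}{\mathrm i}
\newcommand{\jap}[1]{\langle #1\rangle}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{Limits to the Control of Dynamic Hopf Bifurcations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Berglund's scalar feedback for the slow passage through a Hopf bifurcation
makes the state switch to a square-root branch of equilibria with an error
$O(\eps^{1/3})$, where $\eps$ is the sweeping rate. We ask how far this
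exponent can be raised by a feedback which is independent of $\eps$ and keeps
his estimate on the lag before the bifurcation. For a linearly controllable
system in $\R^n$ whose equilibrium drifts in a generic direction, the answer
depends on an integer $N<n$, the position of the last sign change in the drift
velocity, written in controller coordinates. If $N\ge6$, the best exponent lies
between $\frac12-\frac1{N-1}$ and $\frac N{2N+1}$, and it equals
$\frac N{2N+1}$ when $n$ is large enough in terms of $N$. Any given exponent
below $\frac12$ can be reached for large $N$, even under disturbances bounded
by a high power of $\eps$. The feedbacks are smooth and local, and require
exact knowledge of the system.
\end{abstract}

\noindent
\emph{Mathematics Subject Classification.} 34E15, 37G10, 93B52, 93C70.

\noindent
\emph{Key words and phrases.} Dynamic bifurcations, feedback control, tracking
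error, singular perturbations, multiple zero eigenvalue.

\section{Introduction}

A slowly ageing device, on which one acts through a single input, can be
described by the equation
\begin{equation}\label{in1}
\eps\frac{dx}{d\tau}=f(x,\tau)+b\,u(x,\tau),\qquad x\in\R^n,\quad 0<\eps\ll1 .
\end{equation}
Suppose that its nominal equilibrium $\xs(\tau)$ undergoes a Hopf bifurcation
at $\tau=0$. If $f$ is analytic and $u=0$, the loss of stability remains hidden
for a time of order one, after which large oscillations typically set in
without warning \cite{Ne}. Berglund \cite{B1} found a remedy (see also
\cite{BS}). His feedback merges the two critical eigenvalues at zero and
creates a stable branch of equilibria at a distance of order $\sqrt\tau$ from
$\xs$. Solutions pass from the old branch to the new one. The tracking error is
$O(\eps/|\tau|)$ before the bifurcation, and $O(\eps^{1/3})$ throughout.

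This error determines how early the alarm is raised: if it is $O(\eps^\beta)$,
the two branches can be told apart after a time of order $\eps^{2\beta}$. The
corresponding scale for a pitchfork with a simple zero eigenvalue is
$\eps^{1/4}$ \cite{LS,B2}. One may thus hope to gain by moving further
eigenvalues to zero. There are two obstacles.
\begin{enumerate}
\item Since $\xs$ is stable for $\tau<0$, the eigenvalues near zero are
$O(|\tau|^{1/2})$, however many they are (compare \cite{BO}). An instability
growing at this rate needs a time $\eps^{2/3}$ to develop. This suggests that
$\beta=\frac13$ cannot be beaten.
\item A more degenerate equilibrium usually responds more strongly to the drift
of $\xs$, which destroys the estimate $O(\eps/|\tau|)$.
\end{enumerate}

We show that the first obstacle can be overcome, and that the second one sets
the true limit. For controllable systems with a generic drift, it restricts the
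multiplicity of the zero eigenvalue to $\max\{N,2\}$, where $N$ is an explicit
index of the drift. When $N\ge6$ and $n$ is large enough, the optimal exponent
is exactly $N/(2N+1)$. Without any condition on $n$, it exceeds $\frac13$ as
soon as $N\ge8$.

The gain comes from the stable modes, which are eliminated in \cite{B1} by a
center manifold reduction. We put them to three uses. Some of them lengthen the
Jordan block at zero. One of them lags behind its equilibrium by an amount
proportional to $\eps$, which allows the feedback to measure $\eps$. Others are
turned into oscillators, whose squared amplitudes push the state around the
corner between the two branches.

Later work on the control of slow--fast systems has treated the stabilization
of nonhyperbolic points \cite{JS} and of canard cycles \cite{JK}, and the
time-optimal control of entry--exit processes \cite{BKS}. We know of no
publication which improves on the exponent $\frac13$, or bounds it over all
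feedbacks. Our construction uses the regulator equations of Isidori and Byrnes
\cite{IB}. We solve them by Gromov's method of combining an algebraic right
inverse with the Nash--Moser theorem \cite{Gr,Ha}; see \cite{CL} for the use of
such right inverses in control theory.

The results are stated in Section \ref{sec_pro}, and the lower bound on the
error is proved in Section \ref{sec_low}. Section \ref{sec_des} reduces the
design of the feedback to finding special solutions of polynomial differential
equations, which we construct in Section \ref{sec_prf}. Section \ref{sec_rem}
discusses what the theorems leave open.

\section{The Problem and Main Results}\label{sec_pro}

We make the following assumptions on \eqref{in1}.

\medskip\noindent
\textbf{(H1) Smoothness and equilibrium.}
The function $f$ is $C^\infty$ near the origin of $\R^n\times\R$, and
$f(\xs(\tau),\tau)=0$ along a $C^\infty$ curve with $\xs(0)=0$.

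\medskip\noindent
The case of interest is a Hopf bifurcation of $\xs$ at $\tau=0$, but the proofs
do not depend on the spectrum of $A=\partial_xf(0,0)$.

\medskip\noindent
\textbf{(H2) Controllability.}
The vectors $b,Ab,\dots,A^{n-1}b$ span $\R^n$.

\medskip\noindent
Let $c$ be the row vector with $cA^jb=0$ for $0\le j<n-1$ and $cA^{n-1}b=1$. We
use the linear forms $cA^{j-1}$, $1\le j\le n$, as coordinates. Then $b=e_n$,
and $(Ax)_j=x_{j+1}$ for $j<n$. Let $v=(v_1,\dots,v_n)$ be the velocity
$\dot x^\star(0)$ in these coordinates.

\medskip\noindent
\textbf{(H3) Generic drift.}
All the numbers $v_j$ are different from zero.

\medskip\noindent
We define the \emph{drift index} by
\begin{equation}\label{pro1}
N=\max\{\,j<n:\ v_jv_{j+1}<0\,\},
\end{equation}
with $N=0$ if all $v_j$ have the same sign. Replacing $f(x,\tau)$ by
$f(x-\tau a,\tau)$ adds the vector $a$ to $v$ and merely translates the frozen
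systems. Hence every $N\in\{0,\dots,n-1\}$ occurs for a nonempty open set of
Hopf bifurcations.

We call a matrix \emph{stable} if all its eigenvalues have negative real part.

\begin{definition}\label{def_track}
Let $u(x,\tau)$ be $C^2$ near the origin and independent of $\eps$, with
$u(\xs(\tau),\tau)=0$. Put $F=f+bu$. We say that $u$ \emph{tracks with exponent}
$\beta>0$ if the following holds for some $T>0$.
\begin{itemize}
\item[(a)] There is a continuous curve $\bar x:[-T,T]\to\R^n$ of equilibria of
$F$ such that $\bar x=\xs$ for $\tau\le0$, and
$\bar x(\tau)/\sqrt\tau\to e_+\ne0$ as $\tau\to0+$. The matrix
$\partial_xF(\bar x(\tau),\tau)$ is stable for $\tau\neq0$.
\item[(b)] Whenever $-T\le\tau_0<\tau_1<0$, there are a neighbourhood
$\mathcal N$ of $\xs(\tau_0)$ and constants $M,\eps_0>0$ such that, for
$0<\eps<\eps_0$, all solutions of \eqref{in1} with $x(\tau_0)\in\mathcal N$
exist up to time $T$ and satisfy
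\begin{align}
\|x(\tau)-\bar x(\tau)\|&\le M\eps/|\tau|, &&\tau_1\le\tau<0,\label{pro2}\\
\|x(\tau)-\bar x(\tau)\|&\le M\eps^\beta, &&\tau_1\le\tau\le T.\label{pro3}
\end{align}
\end{itemize}
\end{definition}

The feedback of \cite{B1} tracks with exponent $\frac13$. Our first result
limits any improvement.

\begin{theorem}\label{thm_low}
Assume (H1)--(H3), and let $\kappa=\max\{N,2\}$. If $u$ tracks with exponent
$\beta$, there is $c_0>0$ such that, for small $\eps$, every solution of
\eqref{in1} defined for $|\tau|\le\eps^{2/3}$ satisfies
\begin{equation}\label{pro4}
\max_{|\tau|\le\eps^{2/3}}\|x(\tau)-\bar x(\tau)\|\ge
c_0\,\eps^{\kappa/(2\kappa+1)} .
\end{equation}
In particular $\beta\le\kappa/(2\kappa+1)$. If $u$ only has property (a), then
\eqref{pro4} holds with $\kappa=n$.
\end{theorem}

The second result shows that the bound is attained in high dimension.

\begin{theorem}\label{thm_up}
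Assume (H1)--(H3) and $N\ge6$.
\begin{enumerate}
\item[(i)] For each even $k$ with $6\le k\le N$, there is a $C^\infty$ feedback
which tracks with exponent $\frac12-\frac1k$.
\item[(ii)] There is an integer $n_0$, depending only on $N$, such that for
$n\ge n_0$ there is a $C^\infty$ feedback which tracks with the optimal
exponent $N/(2N+1)$.
\end{enumerate}
In both cases, \eqref{pro2} also holds for $0<\tau\le T$.
\end{theorem}

For $N\ge6$, the supremum $\beta^\star$ of all tracking exponents therefore
satisfies
\[
\frac12-\frac1{N-1}\le\beta^\star\le\frac12-\frac1{4N+2},
\]
with equality on the right when $n\ge n_0$. For $n\ge9$, we obtain
$\beta^\star\ge\frac38$ for all but $256$ of the $2^n$ sign patterns of $v$.

The proof of Theorem \ref{thm_up} relies on solutions being exponentially close
to a particular one. Our third result shows that such accuracy is not needed to
approach the exponent $\frac12$.

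\begin{theorem}\label{thm_rob}
For each $\beta\in(0,\frac12)$ there is an integer $N_0$ with the following
property. If (H1)--(H3) hold and $N\ge N_0$, there are a $C^\infty$ feedback
which tracks with exponent $\beta$ and a number $L$ such that (b) remains true
when any measurable disturbance $\eta(\tau)$ with $\|\eta\|\le\eps^L$ is added
to the right-hand side of \eqref{in1}.
\end{theorem}

\paragraph{Notation.}
We write $D=\eps\,\partial_\tau$, $t_+=\max\{t,0\}$ and
$\jap t=(1+t^2)^{1/2}$. Constants $C$ do not depend on $\tau$ or $\eps$. For any
row vector $K$, the matrix $J=A+bK$ is a companion matrix, and its
characteristic polynomial $\chi(s)=\sum_j\chi_js^j$ can be prescribed by the
choice of $K$. We have $e_1^{\mathsf T}J^{j-1}=e_j^{\mathsf T}$ for $j\le n$.
By the Cayley--Hamilton theorem, the left eigenspace of a root $\mu$ of $\chi$,
which is a line, is thus spanned by the row vector $\ell(\mu)$ defined by
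\begin{equation}\label{pro5}
\frac{\chi(s)}{s-\mu}=\sum_{j=1}^n\ell_j(\mu)\,s^{j-1}.
\end{equation}

\section{The Lower Bound}\label{sec_low}

Let $u$ have property (a). Put $J(\tau)=\partial_xF(\xs(\tau),\tau)$ and
$J=J(0)$. Let $\chi$ be the characteristic polynomial of $J$, and $k$ the
multiplicity of its root $0$. Since two branches of equilibria meet at the
origin, we have $1\le k\le n$. Theorem \ref{thm_low} follows from the next two
lemmas.

\subsection{During the Bifurcation}

\begin{lemma}\label{lem_speed}
The bound \eqref{pro4} holds with $\kappa=k$.
\end{lemma}

\begin{proof}
Let $0<\theta\le1$, $\delta=\theta\eps^{2k/(2k+1)}$ and $\Omega=\eps/\delta$.
Then $\delta\le\eps^{2/3}$, and $\Omega\to0$ as $\eps\to0$. Suppose that, along
a sequence $\eps\to0$, there are solutions with
$\|x-\bar x\|\le\theta\delta^{1/2}$ on $[-\delta,\delta]$. For $|t|\le1$, the
function $X(t)=\delta^{-1/2}x(\delta t)$ then satisfies
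\[
\|X(t)-\sqrt{t_+}\,e_+\|\le\theta+o(1),\qquad
(\Omega\partial_t-J)X=R,\qquad \|R\|\le C\delta^{1/2},
\]
because $F(x,\tau)=Jx+O(\|x\|^2+|\tau|)$. Here and below $C$ is independent of
$\theta$. In the sense of distributions,
\begin{equation}\label{low1}
\chi(\Omega\partial_t)X=\adj(\Omega\partial_t-J)\,R .
\end{equation}
Since $\sqrt{t_+}$ is not a polynomial, there is $\phi\in C_c^\infty(-1,1)$ with
$\int\sqrt{t_+}\,\phi^{(k)}\,dt=1$. Test \eqref{low1} against $\phi$ and divide
by $\Omega^k$. This gives
\[
|\chi_k|\bigl(\|e_+\|-C\theta\bigr)-o(1)\le C\delta^{1/2}\Omega^{-k}
=C\theta^{k+1/2},
\]
which is false if $\theta$ is small enough. For such a $\theta$ we can take
$c_0=\theta^{3/2}$.
\end{proof}

\subsection{Before the Bifurcation}

\begin{lemma}\label{lem_index}
If \eqref{pro2} holds, then $k\le\max\{N,2\}$.
\end{lemma}

\begin{proof}
Assume that $k\ge3$.

\emph{Step 1: The determinant.}
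Let $s_1,\dots,s_k$ be the eigenvalues of $J(\tau)$ near $0$. The associated
spectral projection is $C^1$ in $\tau$, so $\sum s_i$ and $\sum s_i^2$ are real
and $O(\tau)$. For $\tau<0$ all $s_i$ have negative real part, and hence
\[
\sum|s_i|^2=2\sum(\operatorname{Re}s_i)^2-\sum s_i^2
\le2\Bigl(\sum s_i\Bigr)^2-\sum s_i^2=O(|\tau|).
\]
Thus $\det J(\tau)=O(|\tau|^{k/2})=o(|\tau|)$ as $\tau\to0-$.

\emph{Step 2: The lag.}
For a solution as in (b), the function $h=(x-\xs)/\eps$ satisfies
$\|h\|\le M/|\tau|$ and
\[
\eps\dot h=J(\tau)h-\dot x^\star(\tau)+O(\eps)
\]
on compact subintervals of $(\tau_1,0)$. Any weak limit of $h$ as $\eps\to0$
equals $J(\tau)^{-1}\dot x^\star(\tau)$. Therefore
$\|\adj J(\tau)\,\dot x^\star(\tau)\|\le M|\det J(\tau)|/|\tau|$, and Step 1
yields $(\adj J)v=0$.

\emph{Step 3: The signs.}
Since $J$ has rank $n-1$, the matrix $\adj J$ is not zero and its rows are
multiples of $\ell(0)=(\chi_1,\dots,\chi_n)$. Hence $\sum_{j=k}^n\chi_jv_j=0$.
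As $J$ is a limit of stable matrices, all $\chi_j$ are nonnegative, and
$\chi_n=1$. The numbers $v_k,\dots,v_n$ thus cannot have the same sign, which
means that $k\le N$.
\end{proof}

\section{Design of the Feedback Control}\label{sec_des}

From now on $N\ge1$. We show that a feedback which does not depend on $\eps$
can reproduce, on an attracting invariant manifold, a model equation which does.

\subsection{The Linear Part}

Let $\Theta>0$. We call a real $d\times d$ matrix $B$ \emph{admissible} if
$d<n$, if it has a single Jordan block for each eigenvalue, if $0$ is an
eigenvalue of multiplicity $N$, and if all other eigenvalues are imaginary and
of modulus at least $\Theta$. We fix $\Theta$ according to the next lemma.

\begin{lemma}\label{lem_lin}
Let $\Theta$ be large enough, depending only on $v$. For each admissible $B$
there are a row vector $K$, an $n\times d$ matrix $\Pi$ and a vector $a$ such
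that $J=A+bK$ satisfies
\begin{equation}\label{des1}
J\Pi=\Pi B,\qquad Ja=v,\qquad \operatorname{rank}(\Pi,a)=d+1 .
\end{equation}
The spectrum of $J$ consists of that of $B$ and of $n-d$ negative eigenvalues.
\end{lemma}

\begin{proof}
Write $\det(s-B)(s+\Theta)^{n-d-1}=s^Nr(s)$, where $r(s)=\sum r_is^i$. The
roots of $r$ have modulus at least $\Theta$, so $r_i/r_0=O(\Theta^{-i})$. Since
$v_Nv_{N+1}<0$, the numbers
\[
\nu_0=\sum_ir_iv_{N+i},\qquad \nu_1=\sum_ir_iv_{N+1+i}
\]
satisfy $\nu_0\nu_1<0$ for large $\Theta$. Put $\sigma=-\nu_1/\nu_0>0$, and
choose $K$ so that $\chi(s)=(s+\sigma)s^Nr(s)$.

We have $\ell(0)v=\sigma\nu_0+\nu_1=0$, so $Ja=v$ has a solution. The
restriction of $J$ to its center subspace has the same Jordan form as $B$. This
provides an injective $\Pi$ with $J\Pi=\Pi B$. Finally $\ell(-\sigma)\Pi=0$,
whereas \eqref{pro5} gives
$-\sigma\,\ell(-\sigma)a=\ell(-\sigma)v=\nu_1\ne0$. Thus $a$ is not in the
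range of $\Pi$.
\end{proof}

The mode with eigenvalue $-\sigma$ is the one which measures $\eps$.

\subsection{The Invariant Manifold}

\begin{prop}\label{prop_real}
Let $S(w,\tau,\eps)\in\R^d$ be $C^\infty$ near the origin of $\R^{d+2}$. Assume
that $S(0,\tau,0)=0$ and that the linear part of $S$ at the origin is $Bw$,
with $B$ admissible. Then there are a $C^\infty$ feedback $u(x,\tau)$ vanishing
on $\xs$ and a local $C^\infty$ change of variables
\[
x=\xs(\tau)+\pi(w,\tau,\eps)+\Pi'z,\qquad \pi(0,\tau,0)=0,\quad z\in\R^{n-d},
\]
which transforms \eqref{in1} into
\begin{equation}\label{des2}
Dw=S(w,\tau,\eps)+H_1z,\qquad Dz=H_2z .
\end{equation}
The matrices $H_1,H_2$ are smooth in $(w,z,\tau,\eps)$, and $H_2(0)$ is stable.
For $\eps=0$, the right-hand side of \eqref{des2} is the transform of the frozen
vector field $F$.
\end{prop}

We use the following form of the Nash--Moser theorem
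\cite[Theorem III.1.1.3]{Ha}: a smooth tame map from an open subset of a tame
Fr\'echet space to a tame Fr\'echet space is locally surjective if its
derivative has a smooth tame family of right inverses. By \cite[Part II]{Ha},
the smooth functions on a closed ball form a tame space, tame direct summands
of tame spaces are tame, and smooth nonlinear differential operators are smooth
tame maps.

\begin{proof}
\emph{Step 1: The regulator equation.}
Put $\tilde f(\xi,\tau)=f(\xs(\tau)+\xi,\tau)$ and
$V=S\cdot\partial_w+\eps\,\partial_\tau$. We look for functions $\pi$ and $U$ of
$p=(w,\tau,\eps)$ such that
\begin{equation}\label{des3}
V\pi=\tilde f(\pi,\tau)-\eps\dot x^\star(\tau)+bU .
\end{equation}
They should vanish on the $\tau$-axis and have the linear parts
$\pi_0=\Pi w+\eps a$ and $K\pi_0$.

Let $\mathcal X$ be the space of smooth functions on the closed unit ball of
$\R^{d+2}$ which vanish on the $\tau$-axis and have zero differential at the
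origin. It is the range of the tame projection
$h\mapsto h-h(0,\tau,0)-\partial_wh(0)w-\partial_\eps h(0)\eps$, and so it is
tame. It is an ideal, and it is preserved by the rescaled vector fields
$V_\rho=\rho^{-1}S(\rho p)\cdot\partial_w+\eps\,\partial_\tau$, which vanish on
the $\tau$-axis. For $(\rho,h,g)$ near zero in
$\R\times\mathcal X^n\times\mathcal X$, put $\pi=\pi_0+h$, $U=K\pi_0+g$ and
\[
\mathcal P(\rho,h,g)=V_\rho\pi-\rho^{-1}\tilde f(\rho\pi,\rho\tau)
+\eps\dot x^\star(\rho\tau)-bU .
\]
All coefficients extend smoothly to $\rho=0$. By \eqref{des1}, the smooth tame
map $\mathcal P$ takes values in $\mathcal X^n$, and $\mathcal P(0,0,0)=0$.

\emph{Step 2: A right inverse.}
The derivative of $\mathcal P$ with respect to $(h,g)$ is
$(h',g')\mapsto\Lambda h'-bg'$, where
$\Lambda=V_\rho-\partial_\xi\tilde f(\rho\pi,\rho\tau)$. Let $b_j=\Lambda^jb$.
For $\rho=0$ we have $b_j=(-A)^jb$. By (H2), the vectors $b_0,\dots,b_{n-1}$
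form a basis at every point of the ball when $(\rho,h)$ is near zero. Any
element of $\mathcal X^n$ can thus be written as $\sum_{j<n}y_jb_j$ with
$y_j\in\mathcal X$. Repeated use of $yb_{j+1}=\Lambda(yb_j)-(V_\rho y)b_j$
gives
\[
\sum_jy_jb_j=\Lambda\Bigl[\sum_j\sum_{i<j}\bigl((-V_\rho)^iy_j\bigr)
b_{j-1-i}\Bigr]+b\sum_j(-V_\rho)^jy_j .
\]
This formula defines a family of right inverses. It is a differential operator
in $h$ and in the right-hand side, and hence smooth tame.

The map $(\rho,h,g)\mapsto(\rho,\mathcal P)$ therefore satisfies the assumptions
of the Nash--Moser theorem, and $\mathcal P=0$ has a solution with some small
$\rho>0$. The functions $\rho\pi(p/\rho)$ and $\rho U(p/\rho)$ solve
\eqref{des3} near the origin. We call them $\pi$ and $U$ again.

\emph{Step 3: Elimination of $\eps$.}
By the rank condition in \eqref{des1}, the map $p\mapsto(\pi(p),\tau)$ is an
immersion at the origin. Let $\iota$ be a smooth local left inverse, and set
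\[
u(\xs(\tau)+\xi,\tau)=K\xi+(U-K\pi)\bigl(\iota(\xi,\tau)\bigr).
\]
Then $u(\xs+\pi,\tau)=U$. In particular $u$ vanishes on $\xs$, and
$\partial_xF(0,0)=J$. Choose $\Pi'$ so that $(\Pi,\Pi')$ is invertible. By
\eqref{des3}, the transformed vector field equals $(S,0)$ when $z=0$, which
gives \eqref{des2}. Its Jacobian at the origin is block triangular and similar
to $J$, so the eigenvalues of $H_2(0)$ are negative.
\end{proof}

\subsection{Tracking a Profile}

Let $\bar w(\tau)=(\sqrt{\tau_+},0,\dots,0)\in\R^d$.

\begin{definition}
A \emph{profile of exponent} $\beta\in(0,\frac12)$ is a function
$\Phi(\tau,\eps)\in\R^d$, smooth for $\eps>0$, which solves an equation
$D\Phi=S_0(\Phi,\tau,\eps)$ with $S_0$ polynomial, and has the following
properties for $0<|\tau|\le1$ and $0<\eps\le1$.
\begin{itemize}
\item[(P1)] Each partial derivative of $\Phi$ is bounded by $C|\tau|^{-C}$ for
some $C$.
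\item[(P2)] $\|\Phi-\bar w\|\le C\min\{\eps^\beta,\eps/|\tau|\}$.
\item[(P3)] $\partial_wS_0(\bar w(\tau),\tau,0)$ is a constant admissible
matrix $B$, and $\partial_\eps S_0(0)=0$.
\end{itemize}
The profile is \emph{robust} if, for some $L_0\ge0$, the forward propagator of
$DW=\partial_wS_0(\Phi,\tau,\eps)W$ is uniformly $O(\eps^{-L_0})$ on $[-1,1]$.
\end{definition}

\begin{prop}\label{prop_track}
If there is a profile of exponent $\beta$, there is a $C^\infty$ feedback which
tracks with exponent $\beta$, and \eqref{pro2} also holds for $0<\tau\le T$. If
the profile is robust, this remains true under disturbances
$\|\eta\|\le\eps^L$, where $L=2L_0+3$.
\end{prop}

\begin{proof}
\emph{Step 1: Stabilization of the branch.}
Letting $\eps\to0$ in the equation for $\Phi$ gives
$S_0(\bar w(\tau),\tau,0)=0$. Since $S_0$ is a polynomial, $S_0(0,\tau,0)$
vanishes for all $\tau$. Define
\[
S=S_0-\gamma(w,\tau)\,(w-\Phi),\qquad
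\gamma(w,\tau)=\begin{cases}\e^{1/\tau},&\tau<0,\\ 0,&\tau=0,\\
w_1^2\,\e^{-1/\tau},&\tau>0.\end{cases}
\]
By (P1), each derivative of $S$ is bounded near the origin for $\eps>0$. Hence
$S$ is smooth up to $\eps=0$, and it extends smoothly to $\eps<0$ by Borel's
lemma. It has the same Taylor series as $S_0$ at the origin, and
$S(0,\tau,0)=0$. We take the feedback given by Proposition \ref{prop_real},
choose $T$ small, and put
\[
\bar x(\tau)=\xs(\tau)+\pi(\bar w(\tau),\tau,0),\qquad
x^\circ(\tau)=\xs(\tau)+\pi(\Phi(\tau,\eps),\tau,\eps).
\]
Then $\bar x$ is a curve of equilibria with
$\bar x(\tau)=\sqrt{\tau_+}\,\Pi e_1+O(\tau)$. By \eqref{des2}, the matrix
$\bar J(\tau)=\partial_xF(\bar x(\tau),\tau)$ is similar to a block triangular
matrix with diagonal blocks $B-\gamma(\bar w,\tau)I$ and $H_2$. It is stable for
$\tau\ne0$, which proves (a). Moreover $x^\circ$ is an exact solution of
\eqref{in1}, and (P2) gives
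$\|x^\circ-\bar x\|\le C\min\{\eps^\beta,\eps/|\tau|\}$. It remains to show
that $h=x-x^\circ$ is $O(\eps)$ on $[\tau_1,T]$.

\emph{Step 2: Nearby solutions.}
We have $Dh=(\bar J+\Delta)h$, where $\Delta=O(\|h\|+\eps^\beta)$. Suppose that
all eigenvalues of $\bar J$ have real part less than $\alpha$ on a compact
interval. If $\eps$ and $\Delta$ are small enough, the propagator of this
equation from time $\tau'$ to time $\tau\ge\tau'$ is then bounded by
$C\e^{\alpha(\tau-\tau')/\eps}$. This standard fact follows by using as a
quadratic Lyapunov function a $C^1$ approximation of the solution $P(\tau)$ of
$(\bar J-\alpha)^{\mathsf T}P+P(\bar J-\alpha)=-I$.

On $[\tau_0,\tau_1]$ we can take $\alpha=-\alpha_0<0$. On $[\tau_1,T]$ we can
take any $\alpha>0$, and we choose it so that
$\alpha(T-\tau_1)<\alpha_0(\tau_1-\tau_0)$. If $\mathcal N$ and $\eps$ are
small, a continuity argument shows that $\Delta$ stays as small as required on
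both intervals. Hence $h$ is exponentially small in $1/\eps$ on $[\tau_1,T]$.

\emph{Step 3: Disturbances.}
Let the profile be robust. On $[\tau_0,\tau_1]$, Step 2 and variation of
constants give $h(\tau_1)=O(\eps^L)$. The linearization of \eqref{des2} along
$(\Phi,0)$ is
\[
DW=(\partial_wS_0-\gamma I)W+H_1Z,\qquad DZ=H_2Z .
\]
Here $\gamma\ge0$ is a scalar, and $Z$ decays at a rate of order $1/\eps$. Thus
the propagator of \eqref{in1}, linearized along $x^\circ$, is
$O(\eps^{-L_0})$. As long as $h$ is small, it follows that
\[
\|h(\tau)\|\le C\eps^{-L_0-1}\Bigl(\eps^L+\sup_{[\tau_1,\tau]}\|h\|^2\Bigr).
\]
By continuity, $\|h\|\le2C\eps^{L_0+2}$ on $[\tau_1,T]$ for small $\eps$.
\end{proof}

\section{Construction of Profiles}\label{sec_prf}

In this section $|\tau|\le1$ and $0<\eps\le1$. We start with an observation.
Let $\frac13\le\beta<\frac12$ and $\delta=\eps^{2\beta}$, so that
$\eps\le\delta\le\eps^{2/3}$. Let $\varphi=\delta^{1/2}Y(\tau/\delta)$, where
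\begin{equation}\label{prf1}
|Y(t)-\sqrt{t_+}|\le C\jap t^{-1},\qquad |Y^{(j)}(t)|\le C_j\jap t^{1/2-j}.
\end{equation}
Then $|\varphi-\sqrt{\tau_+}|\le C\delta^{3/2}(|\tau|+\delta)^{-1}$, and
$|D^j\varphi|\le C\eps(|\tau|+\delta)^{-1/2}$ for $j\ge1$. Hence
$(\varphi,D\varphi,\dots,D^{N-1}\varphi)$ satisfies (P2).

\subsection{A Linear Profile}

Let $k\ge6$ be even, and let $\phi_k$ be the Schwartz function with Fourier
transform $\int\phi_k(t)\e^{-\ic t\xi}dt=\e^{-\xi^k}$. It is even,
$\phi_k(0)>0$, its integral is $1$, and its moments of orders $1,\dots,k-1$
vanish. The Fourier transform also shows that
\begin{equation}\label{prf2}
t\phi_k=(-1)^{k/2}k\,\phi_k^{(k-1)} .
\end{equation}
We round off the corner of $\sqrt{\tau_+}$ by setting
\[
Y_k=\phi_k*\sqrt{t_+},\qquad \varphi_k=\delta^{1/2}Y_k(\tau/\delta),\qquad
\delta=\eps^{1-2/k}.
\]

\begin{proof}[\textsc{Proof of Theorem \ref{thm_up}(i)}]
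Split $\sqrt{t_+}$ into a function of compact support and a smooth function
whose $j$-th derivative is $O(\jap t^{1/2-j})$. Taylor's formula and the
vanishing moments give \eqref{prf1}, and more precisely
\begin{equation}\label{prf3}
|Y_k(t)-\sqrt{t_+}|\le C\jap t^{1/2-k}.
\end{equation}
The operator $2t\partial_t-1$ annihilates $\sqrt{t_+}$. Therefore, by
\eqref{prf2},
\[
2tY_k'-Y_k=2(t\phi_k)'*\sqrt{t_+}=Y_k^{(k)}/c_k,\qquad c_k=(-1)^{k/2}/(2k).
\]
Since $(\eps/\delta)^k=\eps^2$, this becomes
\begin{equation}\label{prf4}
D^k\varphi_k=c_k\,\eps\,(2\tau D\varphi_k-\eps\varphi_k).
\end{equation}
For $k\le N$ we apply $D^{N-k}$ and obtain an equation
\begin{equation}\label{prf5}
\mathcal L_k\varphi_k=0,\qquad
\mathcal L_k=D^N-\eps\sum_{j<N}a_j(\tau,\eps)D^j ,
\end{equation}
with polynomial coefficients $a_j$. Thus
$\Phi=(\varphi_k,\dots,D^{N-1}\varphi_k)$ solves a polynomial system which
satisfies (P3), where $B$ is the nilpotent Jordan block of size $N<n$. Property
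(P2) holds with $\beta=\frac12-\frac1k$.

Finally, $\varphi_k$ is the image of $\sqrt{\tau_+}$ under the Fourier
multiplier $\exp(-\eps^{k-2}\xi^k)$, so that
$\partial_\eps\varphi_k=\pm(k-2)\eps^{k-3}\partial_\tau^k\varphi_k$. Together
with \eqref{prf1}, this proves (P1). We conclude by Proposition
\ref{prop_track}.
\end{proof}

\subsection{The Optimal Profile}

The exponent $N/(2N+1)$ is that of $\varphi_{4N+2}$, but the order of
\eqref{prf4} is then too large. We will use this function only very close to
$\tau=0$, and let oscillators supply the force which is missing. Their
amplitudes must solve polynomial equations. To ensure this, we adapt the
familiar closure properties of differentiably finite functions \cite{St}.

Let $\mathcal R=\R[\tau,\eps]$. Let $\mathcal E$ be the set of functions which
belong to some finitely generated $\mathcal R$-module $\mathcal M$ of smooth
real functions on $\{\eps>0\}$ such that
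\[
D\mathcal M\subset\mathcal M,\qquad
D^i\mathcal M\subset\eps\mathcal M\quad\text{for some }i.
\]
By the Leibniz rule, sums and products of such modules are of the same kind.
Thus $\mathcal E$ is an algebra, and it is invariant under $D$. It contains
$\mathcal R$ and all real powers of $\eps$. By \eqref{prf4}, and because
$D\mathcal R\subset\eps\mathcal R$, it also contains each $\varphi_k$.

\begin{lemma}\label{lem_ode}
If $h\in\mathcal E$, then for every large enough $l$ there are
$a_j\in\mathcal R$ such that $D^lh=\eps\sum_{j<l}a_jD^jh$.
\end{lemma}

\begin{proof}
The submodule $\mathcal M'=\sum_j\mathcal RD^jh$ of $\mathcal M$ is generated by
finitely many of the $D^jh$, since $\mathcal R$ is Noetherian. By the
Artin--Rees lemma, $\mathcal M'\cap\eps^s\mathcal M\subset\eps\mathcal M'$ for
some $s$. For $l\ge is$, the function $D^lh$ lies in this intersection.
\end{proof}

\begin{proof}[\textsc{Proof of Theorem \ref{thm_up}(ii)}]
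Let $\beta=N/(2N+1)$ and $\Omega=\eps^{1/(2N+1)}$, so that
$\eps^\beta=\Omega^N$.

\emph{Step 1: Gluing two profiles.}
Put
\[
\delta_1=\eps^{7/12},\qquad
\zeta_i=\phi_{12}^{(i)}(\tau/\delta_1)/\phi_{12}(0),\qquad \zeta=\zeta_0 .
\]
Then $D^i\zeta=\eps^{5i/12}\zeta_i$. By \eqref{prf2} we have
$12D^{11}\zeta=\eps^4\tau\zeta$, so all $\zeta_i$ belong to $\mathcal E$. Since
$\beta+\frac7{12}\ge1$,
\begin{equation}\label{prf6}
\Omega^N\jap{\tau/\delta_1}^{-1}\le\min\{\eps^\beta,\eps/|\tau|\}.
\end{equation}
Define
\[
\psi=\varphi_{4N+2}-\varphi_6,\qquad \varphi=\varphi_6+\zeta^2\psi .
\]
The estimates \eqref{prf1} give $|\psi|\le C$ and, for $j\ge1$,
\begin{equation}\label{prf7}
|D^j\psi|\le C\bigl(\Omega^{N+j}+\eps^{(1+j)/3}\bigr)\le C\Omega^{N+j}.
\end{equation}

We claim that $(\varphi,\dots,D^{N-1}\varphi)$ satisfies (P2). We have
\[
\varphi-\sqrt{\tau_+}=\zeta^2(\varphi_{4N+2}-\sqrt{\tau_+})
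+(1-\zeta^2)(\varphi_6-\sqrt{\tau_+}).
\]
The first term has the required size by \eqref{prf1}. Since
$|1-\zeta^2|\le C(\tau/\delta_1)^2$, the estimate \eqref{prf3} bounds the second
term by
\[
C\eps^{-7/6}\tau^2\,\eps^{1/3}\jap{\tau/\eps^{2/3}}^{-11/2}
\le C\eps^{1/2}\jap{\tau/\eps^{2/3}}^{-1},
\]
which is enough. For $j\ge1$ we have
$|D^j\varphi_6|\le C\min\{\eps^{2/3},\eps/|\tau|\}$. Also
$|D^j(\zeta^2\psi)|\le C\Omega^N\jap{\tau/\delta_1}^{-1}$. Indeed, the terms in
which $\psi$ is differentiated are covered by \eqref{prf7}, and in the others
$\psi=O(\eps^{1/3})$ is multiplied by $\eps^{5j/12}$. The claim now follows
from \eqref{prf6}.

\emph{Step 2: The missing force.}
We have $\mathcal L_6\varphi=\mathcal L_6(\zeta^2\psi)$. By \eqref{prf5} this is
a finite sum of terms
\[
\mu\,D^i\zeta\,D^{i'}\zeta\,D^j\psi=\Omega^{2N}\zeta_i\,\zeta_{i'}\,g,\qquad
g=\mu\,\eps^{5(i+i')/12}\,\Omega^{-2N}D^j\psi,
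\]
where either $\mu\in\eps\mathcal R$, or $\mu$ is a constant and $i+i'+j=N$.

Each $D^sg$, $s\ge0$, is bounded. If $\mu\in\eps\mathcal R$, this follows from
$\eps\le\Omega^{2N}$. The same inequality applies if $\mu$ is constant and
$j=0$, since $5N/12\ge1$. In the remaining case we use \eqref{prf7} and
$\eps^{5/12}\le\Omega$.

Each term equals $h_+^2-h_-^2$, where
$h_\pm=\frac12\Omega^N(\zeta_i\pm\zeta_{i'}g)$. We have thus found functions
$h_1,\dots,h_r\in\mathcal E$ and signs $\sigma_i=\pm1$ such that
\begin{equation}\label{prf8}
\mathcal L_6\varphi=\sum_{i=1}^r\sigma_ih_i^2,\qquad
|D^jh_i|\le C_j\,\Omega^N\jap{\tau/\delta_1}^{-1}\quad(j\ge0).
\end{equation}

\emph{Step 3: The oscillators.}
By Lemma \ref{lem_ode} there is $l$ such that
$D^lh_i=\eps\sum_{j<l}a_{ij}D^jh_i$ for all $i$, with $a_{ij}\in\mathcal R$. The
integers $r$ and $l$ depend only on $N$. Choose distinct frequencies
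$\omega_i\ge\Theta$, and put
\[
Z_{ij}=\e^{\ic\omega_i\tau/\eps}D^jh_i,\qquad 0\le j<l .
\]
Then
\begin{equation}\label{prf9}
\begin{aligned}
\mathcal L_6\varphi&=\sum_i\sigma_i|Z_{i0}|^2,\\
DZ_{ij}&=\ic\omega_iZ_{ij}+Z_{i,j+1}\qquad(j<l-1),\\
DZ_{i,l-1}&=\ic\omega_iZ_{i,l-1}+\eps\sum_{j<l}a_{ij}Z_{ij}.
\end{aligned}
\end{equation}
Let $\Phi$ consist of $\varphi,\dots,D^{N-1}\varphi$ and of the real and
imaginary parts of the $Z_{ij}$. Then \eqref{prf9} is a polynomial system for
$\Phi$, of dimension $d=N+2rl$, without a term linear in $\eps$ alone. Its
Jacobian at $Z=0$, $\eps=0$ is constant. It has one Jordan block of size $N$ at
$0$, and one of size $l$ at each $\pm\ic\omega_i$. Hence (P3) holds if
$n\ge n_0=d+1$. Property (P2) follows from Step 1, \eqref{prf6} and
\eqref{prf8}.

We already know (P1) for $\varphi_6$. Each partial derivative of $\zeta^2\psi$
or $Z_{ij}$ is bounded by $C_s\eps^{-C}\jap{\tau/\delta_1}^{-s}$ for every $s$,
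with $C$ independent of $s$, because $\phi_{12}$ is a Schwartz function. This
is at most $C_s|\tau|^{-s}$ when $7s/12\ge C$. Thus $\Phi$ is a profile of
exponent $\beta$, and Proposition \ref{prop_track} applies.
\end{proof}

\subsection{A Robust Profile}

The linear equation \eqref{prf4} has solutions which grow faster than any power
of $1/\eps$. To avoid this, we look for a nonlinear equation whose right-hand
side has a very small gradient along the profile, except near $\tau=0$.

Fix an integer $m\ge2$, and put
\[
\nu=2m+1,\qquad \Omega=\eps^{1/\nu},\qquad \delta=\Omega^{2m},\qquad
t=\tau/\delta,\qquad q=1+t^{2\nu},
\]
so that $D=\Omega\,\partial_t$. Let $\varphi=\Omega^mY(t)$, where
\begin{equation}\label{prf10}
Y=\tfrac12\,q^{1/(4\nu)}\bigl(1+t^\nu q^{-1/2}\bigr)+t^{m+1}q^{-m}.
\end{equation}
The first term approximates $\sqrt{t_+}$. The second one creates complex poles
of order $m$, which will make $Y$ the solution of a polynomial equation. In
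terms of $Q=\tau^{2\nu}+\eps^{4m}$, we have
\[
\varphi=\tfrac12\,Q^{1/(4\nu)}\bigl(1+\tau^\nu Q^{-1/2}\bigr)
+\eps^{4m^2-m}\tau^{m+1}Q^{-m},
\]
so $\varphi$ satisfies (P1). As $t\to\pm\infty$,
\begin{equation}\label{prf11}
Y=\sqrt{t_+}+O(|t|^{1/2-2\nu}),
\end{equation}
and this expansion can be differentiated. In particular \eqref{prf1} holds.

We say that a function $\Omega^sh(t)$ has \emph{weight} $s$. Thus $\tau$, $\eps$
and $D^j\varphi$ have weights $2m$, $\nu$ and $m+j$. Let
\[
P=D\varphi\,D^3\varphi-3(D^2\varphi)^2=\Omega^\mu p(t),\qquad \mu=2m+4,\qquad
p=Y'Y'''-3(Y'')^2 .
\]
The expression defining $p$ vanishes when $Y=\sqrt t$. Hence \eqref{prf11}
gives
\begin{equation}\label{prf12}
|p(t)|\le C\jap t^{-(4m+5)} .
\end{equation}
What matters is that the rate of decay $4m+5$ exceeds the weight $\mu$.

\begin{lemma}\label{lem_fin}
The ring $\mathcal B=\R[\eps,D\varphi,D^2\varphi,\dots]$ is a finitely
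generated module over $\R[\eps,P]$.
\end{lemma}

\begin{proof}
Consider the compact Riemann surface of $q^{1/(4\nu)}$. Let $\mathcal V_s$ be
the space of meromorphic functions on it which are $O(|t-t_0|^{-s})$ above each
root $t_0$ of $q$, and have no other poles. By the Riemann--Roch theorem,
$\dim\mathcal V_s$ is finite, and it is an affine function of $s$ for large $s$.

Near $t_0$ we have $Y\sim y_0(t-t_0)^{-m}$ with $y_0\ne0$. Above $t=\infty$ we
have $Y=O(|t|^{1/2})$. Hence $Y^{(j)}\in\mathcal V_{m+j}$ for $j\ge1$, and
\[
p\sim-y_0^2\,m^2(m+1)(2m+1)\,(t-t_0)^{-\mu}
\]
near each $t_0$. Since the leading coefficient does not vanish,
$p\mathcal V_{s-\mu}\cap\mathcal V_{s-\nu}=p\mathcal V_{s-\mu-\nu}$. Counting
dimensions, we get $\mathcal V_s=p\mathcal V_{s-\mu}+\mathcal V_{s-\nu}$ for
large $s$. Therefore $\bigoplus_{s\ge0}\Omega^s\mathcal V_s$ is a finitely
generated module over the Noetherian ring $\R[\eps,P]$, and so is its submodule
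$\mathcal B$.
\end{proof}

Choose finitely many generators $g_l$ of this module which are monomials in
$\eps,D\varphi,\dots,D^r\varphi$, where $r\ge3$. We introduce variables
$\xi_1,\dots,\xi_r$, where $\xi_j$ has weight $m+j$. To evaluate a polynomial in
$(\xi,\tau,\eps)$ \emph{along} $\varphi$ means to substitute $\xi_j=D^j\varphi$.
Let $\mathcal I$ be the ideal of polynomials which vanish along $\varphi$. It is
homogeneous with respect to the weights.

The proof of the next lemma uses differential ideals in the spirit of
Seidenberg \cite{Se}.

\begin{lemma}\label{lem_grad}
There is an integer $i_0$ with the following property. For each homogeneous
polynomial $H(\xi,\tau,\eps)$, there is a homogeneous polynomial $\tilde H$ of
the same weight as $\eps^{i_0}H$ such that $\tilde H=\eps^{i_0}H$ and
$\nabla_\xi\tilde H=0$ along $\varphi$.
\end{lemma}

\begin{proof}
The ring $\mathcal A=\mathcal B[\tau]=\R[\xi,\tau,\eps]/\mathcal I$ consists of
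real analytic functions on $\{\eps>0\}$ which are algebraic over
$\R(\tau,\eps)$. In particular it is an integral domain. Let
$\mathcal G\subset\mathcal A^r$ be the set of gradients $\nabla_\xi R$,
$R\in\mathcal I$, evaluated along $\varphi$. It is an $\mathcal A$-module.
Consider the ideal
\[
\mathfrak a=\{\,y\in\mathcal A:\ y\mathcal A^r\subset\mathcal G\,\}.
\]

\emph{Step 1: $\mathfrak a\ne0$.}
Let $R_j(\xi_j,\tau,\eps)\in\mathcal I$ be nonzero and of minimal degree in
$\xi_j$. Then $\prod_j\partial_{\xi_j}R_j$ is a nonzero element of
$\mathfrak a$.

\emph{Step 2: $D\mathfrak a\subset\mathfrak a$.}
Since $D^{r+1}\varphi\in\mathcal A$, there is a polynomial vector field
$\mathcal D=\eps\partial_\tau+\Gamma\cdot\partial_\xi$ which acts as $D$ along
$\varphi$. It preserves $\mathcal I$. Let $y\in\mathfrak a$, and choose
$R\in\mathcal I$ with $\nabla_\xi R=ye_j^{\mathsf T}$ along $\varphi$. Then
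\[
\nabla_\xi(\mathcal DR)=(Dy)\,e_j^{\mathsf T}
+y\,e_j^{\mathsf T}\partial_\xi\Gamma
\]
along $\varphi$. The left-hand side and the last term are in $\mathcal G$. Hence
so is $(Dy)e_j^{\mathsf T}$, for every $j$.

\emph{Step 3: Conclusion.}
A nonzero element of $\mathfrak a$ satisfies a polynomial equation over
$\R[\tau,\eps]$ with a nonzero constant term, and this term lies in
$\mathfrak a$. Applying $D$ to it repeatedly, we find a nonzero polynomial
$y(\eps)$ in $\mathfrak a$. Let $\eps^{i_0}$ be one of its monomials. Choose
elements of $\mathcal I$ with gradients $y(\eps)e_j^{\mathsf T}$, take their
components of weight $i_0\nu+m+j$, and normalize them. We obtain homogeneous
$R_j\in\mathcal I$ with $\nabla_\xi R_j=\eps^{i_0}e_j^{\mathsf T}$ along
$\varphi$. Then $\tilde H=\eps^{i_0}H-\sum_jR_j\,\partial_{\xi_j}H$ has the
required properties.
\end{proof}

\begin{proof}[\textsc{Proof of Theorem \ref{thm_rob}}]
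Choose $m\ge2$ with $m/(2m+1)\ge\beta$, and let $N>\max\{r,m+1\}$. We know that
$\Phi=(\varphi,\dots,D^{N-1}\varphi)$ satisfies (P1), and (P2) with exponent
$m/(2m+1)$.

\emph{Step 1: The equation.}
By Lemma \ref{lem_fin}, $D^N\varphi$ is a linear combination of terms
$\eps^iP^sg_l$ of weight $m+N$. We regard them as polynomials in $(\xi,\eps)$.
If $i\ge i_0$, we use Lemma \ref{lem_grad} to replace the term by one with the
same weight, the same values and zero $\xi$-gradient along $\varphi$. In this
way we obtain a homogeneous polynomial $G$ such that
\[
D^N\varphi=G(D\varphi,\dots,D^r\varphi,\tau,\eps).
\]
The terms with $i<i_0$ have $s\ge(N-C_m)/\mu$, where $C_m$ depends only on $m$.
Since $4m+5>\mu$, there is $N_0$, depending only on $m$, such that
$(s-1)(4m+5)\ge N$ in all these terms when $N\ge N_0$. Their gradients contain
the factor $P^{s-1}$, and all $Y^{(j)}$ with $j\ge1$ are bounded. By
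homogeneity and \eqref{prf12}, we thus have along $\varphi$
\begin{equation}\label{prf13}
|\partial_{\xi_j}G|\le C\,\Omega^{N-j}\jap t^{-N},\qquad 1\le j\le r .
\end{equation}
These derivatives tend to $0$ with $\eps$. Also $\partial_\eps G(0)=0$, because
the weight $m+N$ exceeds $\nu$. Hence (P3) holds, where $B$ is the nilpotent
Jordan block of size $N$.

\emph{Step 2: The linearization.}
The linearized equation reads
\[
DW_j=W_{j+1}\quad(0\le j<N-1),\qquad
DW_{N-1}=\sum_{j=1}^r(\partial_{\xi_j}G)\,W_j .
\]
Put $X_j=(\jap t/\Omega)^jW_j$. By \eqref{prf13},
$\|\partial_tX\|\le C\jap t^{-1}\|X\|$. On the interval $|t|\le1/\delta$,
Gronwall's lemma bounds the growth of $X$ by a power of $1/\eps$. The factors
$(\jap t/\Omega)^{\pm j}$ are bounded by such a power as well. The profile is
therefore robust, and Proposition \ref{prop_track} completes the proof.
\end{proof}

\section{Robustness and Remaining Cases}\label{sec_rem}

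\begin{itemize}
\item \emph{Comparison with \cite{B1}.}
The feedback of \cite{B1} is explicit, and only requires the two critical modes
to be controllable. Ours use the controllability of all modes, and contain flat
functions of $\tau$. Moreover, the neighbourhood $\mathcal N$ is independent of
$\tau_0$ in the statement of \cite{B1}, while Definition \ref{def_track} lets
it shrink as $\tau_0\to0$. This widens the scope of Theorem \ref{thm_low}, but
in this respect Theorems \ref{thm_up} and \ref{thm_rob} assert less.

\item \emph{Imperfect control.}
Theorem \ref{thm_rob} covers errors of size $\eps^L$, but not a fixed error in
the gains. Some tuning is unavoidable. By Lemma \ref{lem_speed}, an exponent
$\beta$ requires a zero eigenvalue of multiplicity at least $\beta/(1-2\beta)$.
By the proof of Lemma \ref{lem_index}, an exponent above $\frac25$ also requires
the exact relation $\sum_j\chi_jv_j=0$.

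\item \emph{Other values of $n$ and $N$.}
We have not determined the best exponent when $N\le5$ or $n<n_0$. For $N\ge6$,
our bounds locate $\frac12-\beta^\star$ within a factor $(4N+2)/(N-1)$ for every
$n$. The thresholds $n_0$ and $N_0$ come from Noetherian arguments, and we have
not estimated them.
\end{itemize}

\end{document}
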